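# A Cube-Root Law for the Barrier Cost of Convex Surrogates for Sampled Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The higher-moment buffered probability replaces the scenario-by-scenario constraints of the buffered probability with one smooth constraint. We determine how far such a reduction can go when a convex constraint is measured by the parameter $\nu$ of a self-concordant barrier, with slack variables allowed. Take $N$ independent samples of a nondegenerate loss with negative mean and finite fifth moment, and let $V$ be Cantelli's bound on the probability that the loss is positive. Suppose that a convex constraint permits at most $\varepsilon N$ positive losses and accepts the sample with probability at least $1/2$. We prove that $\varepsilon\geqslant V-O((\nu/N)^{1/3})$, with a constant depending on the law of the loss. The constraint need not be monotonic or law invariant. Unless the loss is two-valued with an atom at zero, an explicit surrogate attains this rate for large $N$ and all $\nu$ between an absolute constant and $N$. In particular, any fixed improvement on Cantelli's bound requires a barrier parameter proportional to the number of scenarios.

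**Keywords** Buffered Probability, Chance Constraints, Self-Concordant Barriers, Cantelli's Inequality

**Mathematics Subject Classification** 90C15, 90C25, 90C51, 60E15

## 1 Introduction

Let $X$ be a random loss, with failure meaning $X>0$. Constraints on the probability of failure are generally nonconvex, so they are often replaced by conservative convex ones [9]. The buffered probability $\bar P=\bar P_1$ of [8,12] and Kouri's higher-moment buffered probability [6] are surrogates of this kind. Their upper versions are
$$\bar P_p(X)=\min_{a\geqslant0}\|(1+aX)_+\|_p,\qquad p\geqslant1. \tag{1}$$
The tail bounds $\bar P_p^p$ were also studied by Pinelis [11]. With $N$ scenarios, the usual smooth formulation of a constraint on $\bar P$ has order $N$ inequalities. One purpose of [6] is to avoid these by using a single differentiable constraint, to which fast derivative-based methods apply.

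For convex problems, the standard substitute for the number of inequalities is the parameter $\nu$ of a self-concordant barrier. Path-following methods reduce the optimality gap by a fixed factor in $O(\sqrt\nu)$ Newton steps [10]. We therefore ask whether some surrogate keeps the accuracy of (1) while making $\nu$ much smaller than $N$.

One surrogate with small $\nu$ is classical. Deleting the positive part from $\bar P_2^2$ gives, when $\mathbb E[X]<0$, Cantelli's bound
$$V=\min_{a\geqslant0}\mathbb E[(1+aX)^2]=\frac{\operatorname{Var}[X]}{\mathbb E[X^2]}. \tag{2}$$
Its sublevel sets are second-order cones, for which $\nu=2$. However, $V$ can be far larger than $\bar P_2^2$. For a normal loss with mean three standard deviations below the threshold, the two values are $0.1$ and $0.00463$ [6].

We show that, for a fixed loss with finite fifth moment, no convex surrogate with $\nu=o(N)$ improves asymptotically on (2). Except for two-valued losses with an atom at zero, the best improvement has order exactly $(\nu/N)^{1/3}$, for large $N$ and $\nu$ between an absolute constant and $N$. Cantelli's bound is known to be optimal when only two moments are available [2]. Here the surrogate sees every scenario and may be designed for the true law.

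The classical lower bounds on barrier parameters use corners or recession directions of a given set; see [10, Prop. 2.3.6] and [4]. For smooth sets, Bubeck, Cohen, Lee and Li [1] proved a nearly linear bound for sign-symmetric barriers on $\ell_p$ balls with $p>2$. These results concern specified sets. We know of no earlier bound that relates the barrier parameter of an arbitrary conservative approximation to its conservatism.

Our proof uses Lindeberg's replacement method [3]. Koehler and Sohn [5] have already combined that method with self-concordant barriers in their work on ellipsoid fitting. The difficulty here is that a small Euclidean error, spread over all scenarios, can change the number of failures completely. We handle this by giving the scenarios random, heavy-tailed weights, which concentrate the error on few of them.

After fixing notation, we develop the weighted replacement argument and deduce the lower bound. We then construct a matching surrogate and discuss normal losses.

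## 2 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm. The letters $K$ and $c$ denote positive absolute constants that may change from line to line.

Let $W\subseteq\mathbb R^d$ be nonempty, open and convex, and let $\nu\geqslant1$. A *$\nu$-barrier* for $W$ is a convex $C^3$ function $f$ that tends to infinity at the boundary of $W$ and satisfies
$$|f'''[u,u,u]|\leqslant2f''[u,u]^{3/2},\qquad f'[u]^2\leqslant\nu f''[u,u]$$
at every point and in every direction $u$. We use the following facts from [10, Ch. 2 and Prop. 5.1.4].

- (B1) Parameters add when barriers are added. A strictly feasible linear or convex quadratic inequality has a $1$-barrier.
- (B2) For $w,\tilde w\in W$, we have $f'(w)[\tilde w-w]\leqslant\nu$.
- (B3) If $W$ is bounded, then $f''$ is positive definite and the cone $\{(tw,t):t>0,\ w\in W\}$ has a $K\nu$-barrier.

A closed convex set $C\subseteq\mathbb R^N$ has *barrier cost* at most $\nu$ if it is the closure of $A(W)$, where $A$ is affine and $W$ has a $\nu$-barrier. The dimension of $W$ is unrestricted, so slack variables are free. For example, a strictly feasible formulation with $r$ second-order cones has cost at most $2r$. One with a linear matrix inequality of order $r$ has cost at most $r$.

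We call $C$ *$\varepsilon$-safe* if every $x\in C$ has at most $\varepsilon N$ positive entries. For $N$ equally likely scenarios, the constraint $\bar P_p\leqslant p_0$ is $p_0^p$-safe.

Throughout, $X$ has mean $m<0$, standard deviation $\sigma>0$ and finite fifth moment. We set
$$b:=-m/\sigma,\qquad V=\frac1{1+b^2},\qquad \gamma:=\mathbb E\big[|(X-m)/\sigma|^5\big]^{1/3}\geqslant1.$$
Let $\mathbf X$ be a vector of $N$ independent copies of $X$. We define $\varepsilon_N(\nu)$ as the infimum of those $\varepsilon\geqslant0$ for which some $\varepsilon$-safe set $C$ of barrier cost at most $\nu$ satisfies $\mathbb P(\mathbf X\in C)\geqslant1/2$. It is the best failure level that can be certified at cost $\nu$.

Finally, given $\Gamma\geqslant1$, a random variable $Y$ is *admissible* if
$$\mathbb E[Y]=0,\qquad \mathbb E[Y^2]=1,\qquad \mathbb E[|Y|^5]\leqslant\Gamma^3.$$
Hölder's inequality then gives $\mathbb E[|Y|^3]\leqslant\Gamma$ and $\mathbb E[Y^4]\leqslant\Gamma^2$. A pair $(U,Y)$ is *admissible* if $U$ is uniform on $(0,1)$ and $Y$ is admissible conditionally on $U$.

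## 3 Randomly Weighted Projections

Let $C$ be the closure of $A(W)$, where $W$ is bounded and has a $\nu$-barrier $f$. For $\tau\in(0,\infty)^N$, put $|x|_\tau^2:=\sum_i x_i^2/\tau_i$ and
$$\Phi(x,\tau):=\min_{w\in W}\Big\{f(w)+\tfrac12|x-Aw|_\tau^2\Big\}.$$
The minimizer $w$ exists and is unique. We write $z(x,\tau):=Aw\in C$ and $Q(x,\tau):=|x-z(x,\tau)|_\tau^2$.

Fix an index $i$ and all $(x_j,\tau_j)$ with $j\ne i$. The *$i$th section* $\varphi_s(t)$ is the value of $\Phi$ at $(x_i,\tau_i)=(t,s)$. Primes on $\varphi_s$ denote derivatives in $t$.

**Proposition 1** *Every section satisfies*
$$\varphi_s'(t)=\frac{t-z_i}{s},\qquad \partial_s\varphi_s=-\tfrac12(\varphi_s')^2,\qquad 0<\varphi_s''\leqslant\frac1s,\qquad |\varphi_s'''|\leqslant2(\varphi_s'')^{3/2}. \tag{3}$$
*Moreover, for $y\in C$ and $\theta>1$,*
$$Q(x,\tau)\leqslant|x-y|_\tau^2+2\nu, \tag{4}$$
$$\frac{\theta-1}{2\theta}\,Q(x,\tau)\leqslant\Phi(x,\tau)-\Phi(x,\theta\tau)\leqslant\frac{\theta-1}{2}\,Q(x,\theta\tau). \tag{5}$$

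*Proof* By the implicit function theorem, the minimizer is $C^2$ in $(x,\tau)$. The two identities in (3) follow from the envelope theorem.

Let $\mathcal L(t,w)$ be the objective and put $v:=(1,w'(t))$. Differentiating the optimality condition gives $\mathcal L''[v,(0,u)]=0$ for all $u$. Hence
$$\varphi_s''=\mathcal L''[v,v]=\min_u\mathcal L''[(1,u),(1,u)],\qquad \varphi_s'''=f'''[w',w',w'].$$
The minimum is positive, and the choice $u=0$ bounds it by $1/s$. Since $f''[w',w']\leqslant\varphi_s''$, the last inequality in (3) follows.

The optimality condition and (B2) give $\sum_i(x_i-z_i)(y_i-z_i)/\tau_i\leqslant\nu$. Expanding $|(x-z)-(y-z)|_\tau^2$ proves (4). For (5), insert the minimizer of each of the two problems into the other. □

The next result is the central estimate. It shows that doubling a suitably distributed weight pays for replacing one admissible variable by any other. For a section, define
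$$g_s:=\varphi_s'(0),\qquad h_s:=\varphi_s''(0),\qquad \rho_s:=(g_s^2+h_s^2)^{1/2},$$
$$r_s(t):=\varphi_s(t)-\varphi_s(0)-g_st-\tfrac12h_st^2,\qquad G(s):=\Big(\tfrac12\varphi_s'(1)^2+\tfrac12\varphi_s'(-1)^2\Big)^{1/2}.$$

**Proposition 2** *Fix a section and $\lambda\geqslant10^{10}\Gamma^2$. Let $(U,Y)$ and $(U,\tilde Y)$ be admissible, and set*
$$T:=\lambda/U^2,\qquad \eta:=\min\{1,(\lambda G(\lambda))^{1/2}\}.$$
*Then:*

- *(a) $\mathbb E[\varphi_{2T}(\tilde Y)]\leqslant\mathbb E[\varphi_T(Y)]$;*
- *(b) $\eta^3\leqslant K\lambda\,\mathbb E[T\varphi_T'(Y)^2]$;*
- *(c) $\rho_T^2\leqslant4\mathbb E[\varphi_T'(Y)^2\mid U]$ and $\mathbb E|r_T(Y)|\leqslant9\Gamma\lambda^{-3/2}\eta^3$;*
- *(d) if $\eta<1$ and $|t|\leqslant\Gamma$, then $T|\varphi_T'(t)|\leqslant2(1+|t|)\eta^2/U^2$.*

*Proof* We first fix $s\geqslant\lambda$ and an admissible variable $Y$, and omit the subscript $s$. By (3), $(\varphi'')^{-1/2}$ is $1$-Lipschitz. Thus
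$$\frac{h}{(1+|t|\sqrt h)^2}\leqslant\varphi''(t)\leqslant\frac{h}{(1-|t|\sqrt h)^2}\qquad\text{if }|t|\sqrt h<1.$$
Since $h\leqslant1/\lambda$, it follows that
$$|\varphi''(t)-h|\leqslant h/4,\qquad|\varphi'(t)-g-ht|\leqslant h|t|/4\qquad\text{for }|t|\leqslant10\Gamma. \tag{6}$$
We have $\|g+hY\|_2=\rho$. The event $|Y|>10\Gamma$ contributes at most $2\rho^2\mathbb E[Y^2;|Y|>10\Gamma]\leqslant\rho^2/500$ to $\mathbb E[(g+hY)^2]$. Applying (6) to $Y$ and to a uniform random sign therefore gives
$$\|\varphi'(Y)\|_2\geqslant\rho/2,\qquad\tfrac34\rho\leqslant G(s)\leqslant\tfrac54\rho. \tag{7}$$

If $|t|\sqrt h\leqslant1/2$, then $|\varphi'''|\leqslant16h^{3/2}$ between $0$ and $t$, so $|r(t)|\leqslant\frac83h^{3/2}|t|^3$. Otherwise, $|r(t)|\leqslant t^2/(2s)\leqslant4h^{3/2}|t|^5/s$. Consequently,
$$\mathbb E|r(Y)|\leqslant3\Gamma h^{3/2}. \tag{8}$$

We now vary $s$. By (3), $\partial_s\varphi_s'=-\varphi_s'\varphi_s''$. By (6) and (7), $\varphi_s''(\pm1)\leqslant2G(s)$. Hence
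$$0\leqslant-G'(s)\leqslant2G(s)^2.$$
Put $\alpha:=\eta^2/\lambda=\min\{1/\lambda,G(\lambda)\}$. Because $G$ is nonincreasing and $1/G$ is $2$-Lipschitz,
$$h_s\leqslant2\alpha\quad(s\geqslant\lambda),\qquad G(s)\geqslant\alpha/17\quad(\lambda\leqslant s\leqslant8/\alpha). \tag{9}$$
Applying (7)–(9) conditionally on $U$ proves (c).

The event $\eta/2\leqslant U\leqslant\eta$ has probability $\eta/2$, and on it $1/\alpha\leqslant T\leqslant4/\alpha$. By (7) and (9), $\mathbb E[T\varphi_T'(Y)^2]\geqslant c\eta\alpha$, which is (b).

For (a), let $J(s):=\frac12(\varphi_s(1)+\varphi_s(-1))$, so that $J'=-G^2/2$. The same event gives
$$\mathbb E[J(T)-J(2T)]\geqslant\frac\eta2\cdot\frac1{2\alpha}\cdot\frac{\alpha^2}{289}=\frac{\eta^3}{1156\lambda}.$$
A uniform random sign is admissible, and all admissible variables share their first two moments. Thus (8) and (9) give
$$\big|\mathbb E[\varphi_T(Y)-J(T)]\big|+\big|\mathbb E[\varphi_{2T}(\tilde Y)-J(2T)]\big|\leqslant36\Gamma\lambda^{-3/2}\eta^3.$$
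This is less than $\eta^3/(1156\lambda)$ because $\sqrt\lambda\geqslant10^5\Gamma$, which proves (a).

Finally, (6) and (7) give $|\varphi_T'(t)|\leqslant2(1+|t|)G(\lambda)$ for $|t|\leqslant\Gamma$. If $\eta<1$, then $G(\lambda)=\eta^2/\lambda$, and (d) follows. □

We now apply this estimate to every coordinate. The resulting bound does not depend on $N$.

**Proposition 3** *Let $C\subseteq\mathbb R^N$ have barrier cost at most $\nu$. Suppose that $\xi$ has independent admissible entries and $\mathbb P(\xi\in C)\geqslant1/2$. Let $(U_i,\zeta_i)$, $i=1,\dots,N$, be independent admissible pairs with $|\zeta_i|\leqslant\Gamma$. Then there are a random point $z\in C$ and random variables $\eta_i\in(0,1]$ such that $\eta_i$ is independent of $(U_i,\zeta_i)$,*
$$\sum_{i=1}^N\mathbb E[\eta_i^3]\leqslant K\Gamma^2\nu, \tag{10}$$
*and*
$$|z_i-\zeta_i|\leqslant2(1+|\zeta_i|)\,\eta_i^2/U_i^2\qquad\text{whenever }\eta_i<1. \tag{11}$$

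*Proof* We first reduce to bounded $W$. Intersecting $W$ with larger and larger balls gives increasing subsets of $C$ with dense union. By (B1), each has cost at most $\nu+1\leqslant2\nu$. After replacing $C$ by one of these and $\nu$ by $2\nu$, we may assume that $W$ is bounded and that
$$B:=\{\operatorname{dist}(\xi,C)\leqslant1\}$$
has probability at least $1/3$. We take $\xi$ independent of $(U,\zeta)$. The functions $\Phi$ and $Q$ are bounded below and grow at most quadratically in $x$, uniformly over $\tau_i\geqslant1$, so their expectations below are finite.

*Step 1: Fluctuations.* Let $\lambda\geqslant10^{10}\Gamma^2$ and $T:=(\lambda/U_i^2)_i$. Write $\Phi=\Phi(\xi,T)$ and $Q=Q(\xi,T)$. We claim that
$$\mathbb E\big|\Phi-\mathbb E[\Phi\mid U]\big|\leqslant K\Gamma\lambda^{-1/2}(1+\mathbb E[Q]). \tag{12}$$
Let $\mathbb E_i$ denote integration over $\xi_i$ alone. Using the $i$th section with $s=T_i$, decompose $\Phi-\mathbb E_i\Phi=q_i+e_i$, where
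$$q_i:=g\xi_i+\tfrac12h(\xi_i^2-1),\qquad e_i:=r(\xi_i)-\mathbb E_i[r(\xi_i)].$$
With $\mathcal F_i:=\sigma(U,\xi_1,\dots,\xi_i)$, independence gives
$$\Phi-\mathbb E[\Phi\mid U]=\sum_i\mathbb E[q_i\mid\mathcal F_i]+\sum_i\mathbb E[e_i\mid\mathcal F_i].$$

By (3), $Q=\sum_iT_i(\partial_{x_i}\Phi)^2$. Proposition 2(c) gives
$$\mathbb E_i[q_i^2]\leqslant4\Gamma^2\rho^2\leqslant16\Gamma^2\,\mathbb E_i[(\partial_{x_i}\Phi)^2].$$
Since $\mathbb E_i[q_i]=0$, the terms of the first sum are martingale differences. Its second moment is therefore at most $16\Gamma^2\mathbb E[Q]/\lambda$. Parts (b) and (c), applied conditionally on the other coordinates, give $\sum_i\mathbb E|e_i|\leqslant K\Gamma\lambda^{-1/2}\mathbb E[Q]$. This proves (12).

*Step 2: The original sample.* Let $R:=\Phi(\xi,T)-\Phi(\xi,8T)$. By (5), and by (4) with $y=z(\xi,T)$,
$$Q(\xi,T)\leqslant\tfrac{16}7R,\qquad Q(\xi,8T)\leqslant\tfrac18Q(\xi,T)+2\nu.$$
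On $B$, (4) and (5) give $R\leqslant\frac72(1+2\nu)\leqslant11\nu$. The event $B$ is independent of $U$, so $\mathbb P(B)\mathbb E[R]=\mathbb E\big[1_B\,\mathbb E[R\mid U]\big]$. Using (12) for $\lambda$ and $8\lambda$, we obtain
$$\mathbb E[R]\leqslant11\nu+3\,\mathbb E\big|R-\mathbb E[R\mid U]\big|\leqslant11\nu+K\Gamma\lambda^{-1/2}(\nu+\mathbb E[R]).$$
Fix $\lambda=K_0\Gamma^2$, where the absolute constant $K_0\geqslant10^{10}$ makes the last coefficient at most $1/2$. Then $\mathbb E[R]\leqslant23\nu$.

*Step 3: Replacement.* Change one coordinate and its weight at a time, applying Proposition 2(a) conditionally on the other coordinates. Doing this with $\lambda$, and in the opposite direction with $4\lambda$, gives
$$\mathbb E[\Phi(\zeta,2T)]\leqslant\mathbb E[\Phi(\xi,T)],\qquad\mathbb E[\Phi(\xi,8T)]\leqslant\mathbb E[\Phi(\zeta,4T)].$$
By (5),
$$\tfrac14\mathbb E[Q(\zeta,2T)]\leqslant\mathbb E[\Phi(\zeta,2T)-\Phi(\zeta,4T)]\leqslant\mathbb E[R]\leqslant23\nu.$$

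Set $z:=z(\zeta,2T)$. Let $\eta_i$ be the number in Proposition 2 for the $i$th section at $(\zeta,2T)$, with $2\lambda$ in place of $\lambda$. It depends only on the pairs $(U_j,\zeta_j)$ with $j\ne i$. Summing part (b) over $i$ proves (10). Part (d) and the first identity in (3) prove (11). □

## 4 The Cost of Improving on Cantelli's Bound

Cantelli's inequality is sharp for two-valued random variables. We use Proposition 3 to find a point of $C$ that has almost as many failures as a sample from such a variable.

**Theorem 1** *For all $N\geqslant1$ and $\nu\geqslant1$,*
$$\varepsilon_N(\nu)\geqslant V\left(1-K\Big[\Big(\gamma^2+\frac1{V(1-V)}\Big)\frac\nu N\Big]^{1/3}\right). \tag{13}$$

*Proof* Let $C$ be $\varepsilon$-safe, with cost at most $\nu$ and $\mathbb P(\mathbf X\in C)\geqslant1/2$. Apply the map $x_i\mapsto(x_i-m)/\sigma$, which preserves barrier cost. Every point of the new set has at most $\varepsilon N$ entries above $b$. Put
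$$\Gamma:=\max\Big\{\gamma,\frac2{\sqrt{V(1-V)}}\Big\},\qquad\delta:=(\Gamma^2\nu/N)^{1/3},\qquad\ell:=V^{-1/2}.$$
We may assume that $\delta\leqslant1$, since otherwise (13) is trivial for large $K$.

Take independent uniform variables $U_i$ and define
$$s_i:=\min\{1,(\delta/U_i)^{4/3}\},\qquad H_i:=b+\ell s_i.$$
Given $U_i$, let $\zeta_i$ equal $H_i$ with probability $1/(1+H_i^2)$ and $-1/H_i$ otherwise, independently over $i$. Its conditional mean is zero, its conditional variance is one, and $|\zeta_i|\leqslant\max\{2\ell,1/b\}\leqslant\Gamma$. Thus Proposition 3 provides $z$ and $\eta_i$.

Since $\ell\leqslant(1+H_i^2)^{1/2}\leqslant\ell(1+s_i)$ and $\mathbb E[s_i]\leqslant4\delta$, we have
$$\mathbb P(\zeta_i=H_i\mid U_i)\leqslant V,\qquad\mathbb P(\zeta_i=H_i)\geqslant V(1-8\delta). \tag{14}$$

Suppose that $\zeta_i=H_i$ but $z_i\leqslant b$. We claim that
$$U_i\leqslant\delta+15\eta_i^3/\delta^2. \tag{15}$$
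This is clear if $U_i\leqslant\delta$ or $\eta_i=1$. Otherwise, (11) and $1+H_i\leqslant3\ell$ give
$$\ell(\delta/U_i)^{4/3}\leqslant\zeta_i-z_i\leqslant6\ell\eta_i^2/U_i^2.$$
Hence $U_i\leqslant6^{3/2}\eta_i^3/\delta^2$, which implies (15).

Because $\eta_i$ is independent of $(U_i,\zeta_i)$, (14) and (15) yield
$$\mathbb P(z_i>b)\geqslant V(1-8\delta)-V\big(\delta+15\mathbb E[\eta_i^3]/\delta^2\big).$$
The average of the left-hand side over $i$ is at most $\varepsilon$. By (10), the average of $\mathbb E[\eta_i^3]$ is at most $K\delta^3$. Therefore $\varepsilon\geqslant V(1-K\delta)$. □

This answers the question about the higher-moment buffered probability. Suppose that $X\in L^p$ and $\bar P_p(X)^p<\varepsilon<V$. By the law of large numbers at the optimal $a$ in (1), the sample satisfies $\bar P_p^p\leqslant\varepsilon$ with probability tending to one. By Theorem 1, every $\varepsilon$-safe convex constraint that accepts the sample even half of the time has cost $\Omega(N)$. This remains true after any smoothing or reformulation with slack variables. It also forces $\Omega(N)$ cones in a strictly feasible second-order cone formulation, and matrix order $\Omega(N)$ in a semidefinite one.

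The monotonicity established in [6, Prop. 5] is itself enough to force linear cost.

**Proposition 4** *Let $\varepsilon<1$, and let $C$ be nonempty and $\varepsilon$-safe, with cost at most $\nu$. Suppose that $x\in C$ and $y\leqslant x$ imply $y\in C$. Then $\nu\geqslant c_\varepsilon N$, where $c_\varepsilon>0$ depends only on $\varepsilon$.*

*Proof* For some $r>0$, the set $C$ contains every vector with all entries at most $-r$. Let $X$ equal $-r$ with probability $q:=(1+\varepsilon)/2$ and $-r-t$ otherwise, where $t>0$. Then $\mathbf X\in C$, the number $\gamma$ depends only on $q$, and $V\to q>\varepsilon$ as $t\to\infty$. Apply (13). □

## 5 A Surrogate Attaining the Rate

By Proposition 4, a surrogate of sublinear cost cannot be monotonic. We construct one within the generating-function scheme of [9] by perturbing the quadratic in (2). Define
$$\chi(t):=\frac{t^2(1-t)^2}{6(1+t^2)},\qquad\psi_\delta(t):=t^2-\delta\chi(t),\qquad F_\delta(x):=\min_{a\geqslant0}\frac1N\sum_{i=1}^N\psi_\delta(1+ax_i).$$
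The identity $6\chi(t)=t^2-2t+2\operatorname{Re}(t+\mathrm i)^{-1}$ gives $|\chi''|\leqslant1$ and $|\chi'''|\leqslant2$.

For $0<\delta\leqslant1$, the function $\psi_\delta$ is convex and has the same tangents as $t^2$ at $0$ and $1$. Hence $(2t-1)_+\leqslant\psi_\delta(t)\leqslant t^2$. It follows that $F_\delta$ lies between the sampled buffered probability and the sampled Cantelli bound.

**Proposition 5** *There is an absolute constant $\delta_0\in(0,1)$ such that, for $0<\delta\leqslant\delta_0$ and $0<\varepsilon<1$, the closure of $\{F_\delta<\varepsilon\}$ is an $\varepsilon$-safe convex cone of barrier cost at most $K(1+\delta^3\varepsilon N)$.*

*Proof* Put $k:=\varepsilon N$ and $D:=\{y:\sum_i\psi_\delta(\sqrt k\,y_i)<k\}$. Then
$$\{F_\delta<\varepsilon\}=\{t(\sqrt k\,y-\mathbf 1):t>0,\ y\in D\}.$$
This set is $\varepsilon$-safe, and safety passes to the closure. By (B3), it suffices to construct a $K(1+\delta^3k)$-barrier for the bounded convex set $D$. We use the barrier of the unit ball, modified only near its boundary.

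Let $r(y):=1-|y|^2$ and $H(y):=k^{-1}\sum_i\chi(\sqrt k\,y_i)$, so that $D=\{r+\delta H>0\}$. Primes on functions of $y$ denote derivatives in a fixed direction $v$. On $D$ we have $|y|^2<2$, and therefore
$$0\leqslant H\leqslant1,\qquad|H'|\leqslant2|v|,\qquad|H''|\leqslant|v|^2,\qquad|H'''|\leqslant2\sqrt k\,|v|^3.$$

Fix a smooth $\omega:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $L\geqslant2\|\omega'\|_\infty\geqslant2$ be an absolute constant, chosen below, and set $\delta_0:=1/(3L)$. Define
$$\beta:=\frac r{L\delta},\qquad e:=\delta\,\omega(\beta)H,\qquad s:=r+e.$$
If $r>0$, then $s>0$. If $r\leqslant0$, then $s=r+\delta H$. Thus $s$ is positive on $D$ and vanishes on its boundary. With $n:=((s'/s)^2+|v|^2/s)^{1/2}$, we claim that
$$|e''|/s\leqslant n^2/2,\qquad|e'''|/s\leqslant K\big(1+\sqrt{\delta^3k}\big)n^3. \tag{16}$$

Where $\beta>2$, we have $e=0$. Where $\beta<1$, we have $e=\delta H$ and $s\leqslant(L+1)\delta$. There $|e''|/s\leqslant\delta n^2$ and $|e'''|/s\leqslant2\delta\sqrt{ks}\,n^3$, which gives (16).

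Now suppose that $1\leqslant\beta\leqslant2$. Then $L\delta\leqslant s\leqslant3L\delta\leqslant1$ and $|v|\leqslant\sqrt{3L\delta}\,n\leqslant n$. From $r'=s'-e'$ we obtain
$$|\beta'|\leqslant3n+\frac{\|\omega'\|_\infty}L|\beta'|+\frac{2n}L,$$
so $|\beta'|\leqslant8n$. Also $|\beta''|\leqslant6n^2$ and $\beta'''=0$. The product and chain rules give
$$|e''|\leqslant K_1\delta n^2,\qquad|e'''|\leqslant K_1\delta n^3+2\delta\sqrt k\,(3L\delta)^{3/2}n^3,$$
where $K_1$ depends only on $\omega$. Choosing $L\geqslant2K_1$ and dividing by $s\geqslant L\delta$ proves (16).

For $u:=-\log s$, we now have $|u'|\leqslant n$, $|s''|/s\leqslant\frac52n^2$ and
$$u''=\Big(\frac{s'}s\Big)^2+\frac{2|v|^2-e''}s\geqslant\frac{n^2}2,$$
$$|u'''|=\Big|\frac{e'''}s-\frac{3s's''}{s^2}+2\Big(\frac{s'}s\Big)^3\Big|\leqslant K\big(1+\sqrt{\delta^3k}\big)n^3.$$
Thus $\mu u$ is a $2\mu$-barrier for $D$ when $\mu$ is a sufficiently large absolute multiple of $1+\delta^3k$. □

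Combining this construction with Theorem 1 gives the exact order of the trade-off.

**Theorem 2** *There are absolute constants $\nu_0,c_0>0$ with the following properties.*

*(a) Suppose that $X$ is not a two-valued random variable with an atom at zero. There are positive constants $c_X$, $K_X$ and $N_X$, depending only on its law, such that for $N\geqslant N_X$ and $\nu_0\leqslant\nu\leqslant N$,*
$$c_X(\nu/N)^{1/3}\leqslant V-\varepsilon_N(\nu)\leqslant K_X(\nu/N)^{1/3}.$$

*(b) If $\gamma^2V\leqslant c_0$, $NV\geqslant1$ and $\nu\geqslant\nu_0$, then*
$$c\min\Big\{1,\frac\nu{NV}\Big\}^{1/3}\leqslant1-\frac{\varepsilon_N(\nu)}V\leqslant K\min\Big\{1,\frac\nu{NV}\Big\}^{1/3}.$$

*Proof* The right-hand inequalities follow from Theorem 1 and $\varepsilon_N(\nu)\geqslant0$, provided that $c_0\leqslant1/2$.

For the left-hand inequalities, let $a=-m/\mathbb E[X^2]$ be the minimizer in (2). With $\xi:=(X-m)/\sigma$, put
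$$Z:=1+aX=V+\sqrt{V(1-V)}\,\xi,\qquad\kappa:=\mathbb E[\chi(Z)].$$
Then $\mathbb E[Z^2]=V$ and $0\leqslant\kappa\leqslant V/2$. We have $\kappa=0$ only if $X\in\{0,-1/a\}$ almost surely.

Let $\nu_0$ be twice the constant $K$ in Proposition 5, and choose
$$\delta:=\min\Big\{\delta_0,\Big(\frac\nu{\nu_0NV}\Big)^{1/3}\Big\},\qquad\varepsilon:=V-\frac{\delta\kappa}2.$$
The cone $C$ in Proposition 5 then has cost at most $\nu$. Since $\mathbb E[\psi_\delta(Z)]=V-\delta\kappa$, Chebyshev's inequality gives, when $\kappa>0$,
$$\mathbb P(\mathbf X\notin C)\leqslant\frac{4\mathbb E[Z^4]}{N\delta^2\kappa^2}. \tag{17}$$
If $NV\geqslant1$, then $\delta\geqslant\delta_0(NV)^{-1/3}$, and so
$$N\delta^2\geqslant\delta_0^2(NV)^{1/3}/V. \tag{18}$$

In case (a), the right-hand side of (17) therefore tends to zero as $N\to\infty$, uniformly in $\nu$. For large $N$ we obtain $V-\varepsilon_N(\nu)\geqslant\delta\kappa/2\geqslant c_X(\nu/N)^{1/3}$.

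In case (b), the bound $|Z|\leqslant\sqrt V(1+|\xi|)$ gives $\mathbb E[|Z|^3]\leqslant8\gamma V^{3/2}$ and $\mathbb E[Z^4]\leqslant16\gamma^2V^2$. Since $6\chi(t)\geqslant t^2-2|t|^3$, we have $\kappa\geqslant V/12$ when $c_0\leqslant2^{-10}$. By (17) and (18), $\mathbb P(\mathbf X\notin C)\leqslant K\gamma^2V$, which is at most $1/2$ for small $c_0$. Hence $1-\varepsilon_N(\nu)/V\geqslant\delta/24$. □

## 6 Example

Let $X=\xi-b$ with $\xi$ standard normal. The table compares Cantelli's bound with the values reported in [6].

| $b$ | $\mathbb P(X>0)$ | $\bar P(X)$ | $\bar P_2(X)^2$ | $V$ |
|---|---|---|---|---|
| 1 | 0.15866 | 0.38109 | 0.46235 | 0.5 |
| 2 | 0.02275 | 0.05799 | 0.07423 | 0.2 |
| 3 | 0.00135 | 0.00353 | 0.00463 | 0.1 |
| 4 | 0.00003 | 0.00008 | 0.00011 | 0.05882 |

As $N\to\infty$, surrogates of cost $o(N)$ cannot improve on the last column. For high thresholds, the change from polynomial to exponential accuracy takes place within a constant factor in cost. Precisely, if $8\leqslant b^2\leqslant N$, then
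$$\varepsilon_N(\nu)\geqslant\frac1{2(1+b^2)}\quad\text{for }1\leqslant\nu\leqslant\frac{cN}{b^2},\qquad\quad\varepsilon_N(\nu)\leqslant2e^{-b^2/13}\quad\text{for }\nu\geqslant\frac{35N}{b^2}.$$

The first inequality follows from Theorem 1. For the second, divide the scenarios into $n\leqslant17N/b^2$ nonempty blocks $I_j$, each of size at most $b^2/8$. Consider the constraint
$$\sum_{j=1}^n(2S_j(x)-1)_+\leqslant\varepsilon N,\qquad S_j(x):=\sum_{i\in I_j}(1+x_i/b)^2.$$
A block with $r\geqslant1$ failures has $2S_j-1\geqslant r$, so the constraint is $\varepsilon$-safe. With one slack variable per block, it consists of $2n+1\leqslant35N/b^2$ linear or convex quadratic inequalities. Using $t_+\leqslant e^{b^2t/8}$ and $\mathbb E[e^{\xi^2/4}]=\sqrt2$, we find
$$\mathbb E[(2S_j(\mathbf X)-1)_+]\leqslant e^{-b^2/8}\,2^{b^2/16}\leqslant e^{-b^2/13}.$$
By Markov's inequality, the sample is accepted with probability at least $1/2$ when $\varepsilon=2e^{-b^2/13}$.

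## 7 Conclusions

The higher-moment buffered probability expresses a conservative constraint as one differentiable inequality, but its barrier cost remains proportional to the number of scenarios. For losses with finite fifth moment, the same holds for every safe convex surrogate that improves on Cantelli's bound by a fixed amount. Smaller improvements follow the cube-root law of Theorem 2, and $F_\delta$ attains it.

These results concern barrier parameters of constraints on the vector of scenario losses. They are not iteration lower bounds for arbitrary algorithms. They also do not exclude barriers tailored to a problem with few design variables, where the universal barrier has parameter at most the design dimension [7]. We have not optimized the absolute constants, which are too large to give useful numerical bounds for small samples.

## References

1. Bubeck, S., Cohen, M.B., Lee, Y.T., Li, Y.: An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. In: Proceedings of the 50th ACM Symposium on Theory of Computing (2018). arXiv:1711.01328
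2. Calafiore, G.C., El Ghaoui, L.: On distributionally robust chance-constrained linear programs. Journal of Optimization Theory and Applications **130**(1), 1–22 (2006)
3. Chatterjee, S.: A generalization of the Lindeberg principle. Annals of Probability **34**(6), 2061–2076 (2006)
4. Fawzi, H., Saunderson, J.: Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581 (2022)
5. Koehler, F., Sohn, Y.: Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372 (2026)
6. Kouri, D.P.: Higher-moment buffered probability. Optimization Letters **13** (2019). Report SAND2019-2008J
7. Lee, Y.T., Yue, M.C.: Universal barrier is $n$-self-concordant. arXiv:1809.03011 (2018)
8. Mafusalov, A., Uryasev, S.: Buffered probability of exceedance: mathematical properties and optimization. SIAM Journal on Optimization **28**(2), 1077–1103 (2018)
9. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM Journal on Optimization **17**(4), 969–996 (2007)
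10. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM, Philadelphia (1994)
11. Pinelis, I.: An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality. Risks **2**(3), 349–392 (2014)
12. Rockafellar, R.T., Royset, J.O.: On buffered failure probability in design and optimization of structures. Reliability Engineering & System Safety **95**(5), 499–510 (2010)
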